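# How Fast Can a Self-Adaptive Stepsize Grow? A Sharp Threshold for the Projection Method with Strongly Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a Lipschitzian and strongly monotone operator on a real Hilbert space, with unknown constants. We study the projection method $x_{n+1}=P_C(x_n-\alpha_nFx_n)$ without line search. He and Yang choose $\alpha_n=\lambda_n\mu_n$, where $\mu_n$ is a secant estimate of a safe stepsize and $\lambda_n\to0$. For gradients, a constant factor together with a suitable geometric bound on the growth of $\alpha_n$ is known to suffice. We prove that this fails for general $F$. For all $\lambda\in(0,1]$ and $q>1$, every deterministic rule with $\min\{\lambda\mu_n,q\alpha_{n-1}\}\le\alpha_n\le\mu_n$ diverges for some smooth, Lipschitzian, strongly monotone operator in finite dimension. We also find the exact admissible growth. If $\rho_n$ is the contraction coefficient observed in the last step and $\theta\ge0$, the rule $\alpha_n=\min\{\lambda\mu_n,\alpha_{n-1}\max(1,\rho_n^{-\theta})\}$ converges for every problem if and only if $\theta\le1$, and it then converges linearly. Finally, for merely cocoercive operators in infinite dimension, even backtracking on the secant test can produce unbounded iterates.

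## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:H\to H$. The variational inequality $\mathrm{VI}(C,F)$ asks for $x^*\in C$ such that

$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall x\in C.\tag{1}$$

Except in Theorem 7, we assume that there are $L,\eta>0$ with

$$\|Fx-Fy\|\le L\|x-y\|,\qquad\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\quad\forall x,y\in H.\tag{2}$$

Then (1) has exactly one solution. The projection method

$$x_{n+1}=P_C(x_n-\alpha_nFx_n),\quad n\ge0,\tag{3}$$

converges to it linearly for any constant stepsize in $(0,2\eta/L^2)$.

The constants $L$ and $\eta$ are seldom available. He and Yang [1] therefore estimate them from the last two iterates:

$$\eta_n=\frac{\langle Fx_n-Fx_{n-1},x_n-x_{n-1}\rangle}{\|x_n-x_{n-1}\|^2},\qquad L_n=\frac{\|Fx_n-Fx_{n-1}\|}{\|x_n-x_{n-1}\|},\qquad\mu_n=\frac{\eta_n}{L_n^2}.\tag{4}$$

They prove strong convergence for $\alpha_n=\lambda_n\mu_n$ when $\lambda_n\to0$ and $\sum\lambda_n=\infty$, even with $P_C$ replaced by projections onto half-spaces. However, the vanishing factor gives up the linear rate, and their proof uses only that $(\mu_n)$ lies between two positive constants. It does not show how far the estimate $\mu_n$ can be trusted.

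The number $\mu_n$ is the short stepsize of Barzilai and Borwein [2]. It needs no safeguard for strictly convex quadratics [3, 4], and unsymmetric linear equations in two variables are studied in [5]. For other strongly convex functions the iteration can cycle [6]. Malitsky and Mishchenko [7] found a remedy for gradients of convex functions. For $C=H$ they proved convergence with

$$\alpha_n=\min\Big\{\sqrt{1+\alpha_{n-1}/\alpha_{n-2}}\;\alpha_{n-1},\ \frac1{2L_n}\Big\}.\tag{5}$$

This rule needs no line search and lets a small stepsize recover geometrically. Proximal and Barzilai–Borwein versions appear in [8–10].

For operators that are not gradients, the adaptive methods of [11–13] change the iteration by averaging or extrapolation, while rules of the type used in [14] allow only summable increases of the stepsize. For (3) itself, rule (5) already fails on a right-angle rotation plus a small multiple of the identity. The natural repair is to replace $1/(2L_n)$ by $\lambda\mu_n$, which detects rotation. For $\lambda\le1/2$ this only tightens the bounds on which the analysis in [7] rests. To our knowledge, it has not been decided whether any rule of this kind converges under (2).

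We show that none does, and we determine the growth that is admissible.

* A constant factor $\lambda$ and geometric growth are incompatible, however small $\lambda$ is and however slow the growth is. Testing all secants among a fixed number of recent iterates does not help (Theorem 5).
* The stepsize may safely grow by the reciprocal of the contraction coefficient observed in the last step. Unless overshoots are penalized beyond the return to $\lambda\mu_n$, no higher power of this reciprocal is safe. We find the exact exponent for every power penalty (Theorem 4 and Corollary 6).
* If $F$ is only cocoercive and $H$ is infinite-dimensional, nonincreasing stepsizes and backtracking based on $\mu_n$ can fail as well (Theorem 7).

The convergence theorem uses the exact projection $P_C$. The counterexamples have $C=H$, so they also apply to the half-space method of [1]. They are worst-case constructions: the operator depends on the rule and the starting data, and the dimension and the ratio $L/\eta$ in Theorem 5 are large.

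Section 2 collects two elementary tools and proves a new lemma on spirals. Section 3 contains the algorithm and the theorems.

## 2. Preliminaries

For points $x_i$ and values $f_i$, usually $f_i=Fx_i$, we use the following notation. Pairs with $x_i=x_j$ are omitted.

(i) $M_{ij}=\langle f_j-f_i,x_j-x_i\rangle$ and $\mu_{ij}=M_{ij}/\|f_j-f_i\|^2$, so that $\mu_n=\mu_{n-1,n}$.

(ii) $\mu_n^d=\min\{\mu_{ij}:\max(0,n-d)\le i<j\le n\}$ for an integer $d\ge1$. In particular $\mu_n^d\le\mu_n$.

(iii) $\rho_n=\|x_n-x_{n-1}-\alpha_{n-1}(f_n-f_{n-1})\|/\|x_n-x_{n-1}\|$.

Thus $\rho_n$ is the contraction coefficient of $I-\alpha_{n-1}F$ on the last pair of iterates. If $C=H$, then $\rho_n=\|f_n\|/\|f_{n-1}\|$. From (2) and (4),

$$\frac{\eta}{L^2}\le\mu_n\le\frac1{\eta_n}\le\frac1\eta,\qquad\rho_n^2=1-\alpha_{n-1}\eta_n\Big(2-\frac{\alpha_{n-1}}{\mu_n}\Big).\tag{6}$$

Hence $\rho_n>1$ exactly when $\alpha_{n-1}>2\mu_n$, and in that case

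$$\rho_n\le\alpha_{n-1}/\mu_n-1.\tag{7}$$

**Lemma 1** (Kirszbraun's theorem; see [15]). *A Lipschitzian mapping from a subset of $H$ into $H$ extends to all of $H$ with the same Lipschitz constant.*

The next lemma is a projected form of the usual residual recursion; compare [16].

**Lemma 2.** *Assume (2), and let $(x_n)$ satisfy (3) with $\alpha_n>0$. As long as consecutive iterates are distinct,*

$$\|x_n-x^*\|\le\frac{\|x_1-x_0\|}{\eta\alpha_0}\prod_{j=1}^n\rho_j.\tag{8}$$

*Proof.* Put $w_n=(x_{n-1}-x_n)/\alpha_{n-1}+f_n-f_{n-1}$, so that $\|w_n\|=\rho_n\|x_n-x_{n-1}\|/\alpha_{n-1}$. By (3), $w_n-f_n$ is normal to $C$ at $x_n$. Therefore $x_n=P_C(x_n+\alpha_n(w_n-f_n))$. Since $P_C$ is nonexpansive, $\|x_{n+1}-x_n\|\le\alpha_n\|w_n\|$, which gives $\|w_{n+1}\|\le\rho_{n+1}\|w_n\|$. Finally, (1) and (2) yield

$$\eta\|x_n-x^*\|^2\le\langle f_n,x_n-x^*\rangle\le\langle w_n,x_n-x^*\rangle.\qquad\square$$

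We now construct a monotone trajectory whose residual decreases while its distance from a center can increase. Each operator value is fixed before the next step length is chosen. This lets the construction respond to an arbitrary stepsize rule.

Fix $K\ge24$ and $\delta\in(0,1/2]$. Take orthonormal vectors $\xi_0,u_0,b_1,b_2,\dots$ and numbers $R_0,c_0>0$. Given $h_n\in(0,2/K]$, put $r_n=\sqrt{(1-\delta h_n)^2+h_n^2}$ and

$$\begin{gathered}\xi_{n+1}=\frac{(1-\delta h_n)\xi_n+h_nu_n}{r_n},\qquad\tilde u_n=\frac{(1-\delta h_n)u_n-h_n\xi_n}{r_n},\\ u_{n+1}=(1-3h_n)\tilde u_n+\sqrt{1-(1-3h_n)^2}\;b_{n+1},\\ R_{n+1}=r_nR_n,\qquad c_{n+1}=e^{-Kh_n}c_n.\end{gathered}\tag{9}$$

Each pair $(\xi_n,u_n)$ is orthonormal. Define

$$z_n=R_n\xi_n,\qquad v_n=u_n-\delta\xi_n,\qquad f_n=-c_nv_n,\qquad\omega_n=c_n/R_n.$$

We call $(z_n,f_n)$ a *spiral*. It satisfies

$$z_{n+1}=z_n-\frac{h_n}{\omega_n}f_n,\qquad\langle f_n,z_n\rangle=\delta c_nR_n.\tag{10}$$

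Since $e^{-h_n}\le e^{-2\delta h_n}\le r_n\le e^{h_n}$, we also have

$$e^{-3}\le e^{-(K+1)h_n}\le\omega_{n+1}/\omega_n\le e^{-(K-1)h_n}.\tag{11}$$

**Lemma 3.** *Let $n<m$ and $t=h_n+\dots+h_{m-1}$. The data $(z_j,f_j)$ of a spiral have the following properties.*

(i) $\langle\xi_n,z_m\rangle\ge0$ *and* $\langle f_n,z_n-z_m\rangle\ge0$.

(ii) $M_{nm}\ge\frac12(1+\delta^2)c_nR_nKt^2e^{-Kt}$.

(iii) *If $m-n\le d$, then* $\omega_n\mu_{nm}\ge\dfrac{Ke^{-2d}}{34d}\min\{h_n,K^{-2}\}$.

(iv) $\omega_{n+1}\mu_{n,n+1}\le2/K$.

*Proof.* Let $w$ be $\xi_n$ or $u_n$. For $j\ge n$, set $A_j=R_j\langle w,\xi_j\rangle$, $B_j=R_j\langle w,u_j\rangle$ and $P_j=A_j+B_j$. Write $h=h_j$. Since $b_{j+1}\perp w$,

$$A_{j+1}=(1-\delta h)A_j+hB_j,\qquad B_{j+1}=(1-3h)\big((1-\delta h)B_j-hA_j\big).\tag{12}$$

Equivalently,

$$\begin{aligned}A_{j+1}&=(1-h-\delta h)A_j+hP_j,\\ P_{j+1}&=\big(h+(1-3h)(1-\delta h)\big)P_j+\big(h+3(1-\delta)h^2\big)A_j.\end{aligned}$$

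All coefficients are nonnegative, so $A_j,P_j\ge0$ for all $j\ge n$. As $h\le1/12$, we have $1-3h\ge e^{-4h}$, and hence

$$A_{j+1}\ge e^{-4h}A_j+hP_j,\qquad P_{j+1}\ge e^{-4h}P_j.$$

For $w=u_n$ we start from $A_n=0$ and $P_n=R_n$. Induction gives $\langle u_n,z_m\rangle\ge R_nte^{-4t}$.

For $w=\xi_n$ we start from $A_n=R_n$ and $B_n=0$. Then $A_j\ge R_ne^{-4t}$ for $n\le j\le m$, and $B_j\le0$ by (12). It follows that $A_j-A_{j+1}\ge\delta h_jA_j$, so $R_n-\langle\xi_n,z_m\rangle\ge\delta R_nte^{-4t}$. Combining the two cases,

$$\langle v_n,z_m-z_n\rangle\ge(1+\delta^2)R_nte^{-4t}.$$

This proves (i).

Next, $\|v_j\|^2=1+\delta^2$ and $z_{j+1}-z_j=h_jR_jv_j$, so $\langle v_m,z_m-z_n\rangle\le(1+\delta^2)R_nte^t$. Since $c_m=c_ne^{-Kt}$,

$$M_{nm}\ge(1+\delta^2)c_nR_nt\big(e^{-4t}-e^{-(K-1)t}\big).$$

The last bracket is at least $(K-5)te^{-Kt}$, which proves (ii).

The pair $(\xi_{j+1},\tilde u_j)$ is a rotation of $(\xi_j,u_j)$ through an angle at most $2h_j$, and $\|u_{j+1}-\tilde u_j\|^2=6h_j$. Thus $\|v_{j+1}-v_j\|\le4\sqrt{h_j}$. If $m-n\le d$, then $Kt\le2d$ and

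$$\|f_m-f_n\|^2=(1+\delta^2)(c_n-c_m)^2+c_nc_m\|v_m-v_n\|^2\le(1+\delta^2)c_n^2(K^2t^2+16dt).$$

By (ii),

$$\omega_n\mu_{nm}\ge\frac{Ke^{-2d}\,t}{2(K^2t+16d)}.$$

The right side increases with $t$, and $t\ge\min\{h_n,K^{-2}\}$. This gives (iii).

Finally, $\mu_{n,n+1}\le\|z_{n+1}-z_n\|/\|f_{n+1}-f_n\|\le h_nR_n/(c_n-c_{n+1})$. Hence

$$\omega_{n+1}\mu_{n,n+1}\le\frac{h_n}{r_n(e^{Kh_n}-1)}\le\frac2K.\qquad\square$$

## 3. Iterative Algorithms

The following algorithm has two sources of stepsize growth: a prescribed factor $q_n$ and a power of the observed contraction coefficient. The exponent $p$ is an optional penalty for an overshoot.

**Algorithm 1.** Fix $\lambda\in(0,1]$, $\theta\ge0$, $p\ge0$ and a nonincreasing sequence $(q_n)\subset[1,\infty)$. Choose $x_0\in H$ and $\alpha_0>0$. Generate $(x_n)$ by (3), where for $n\ge1$

$$\alpha_n=\begin{cases}\min\{\lambda\mu_n,\ q_n\rho_n^{-\theta}\alpha_{n-1}\},&\rho_n\le1,\\[2pt]\lambda\mu_n\rho_n^{-p},&\rho_n>1.\end{cases}\tag{13}$$

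Stop if $x_n=x_{n-1}$ or $\rho_n=0$. In either case $x_n=x^*$.

Each iteration uses one value of $F$ and one projection. For $\theta=p=0$, the rule is simply $\alpha_n=\min\{\lambda\mu_n,q_n\alpha_{n-1}\}$.

**Theorem 4.** *Assume (2). If $q_n\to1$ and $\theta\le1+p$, then Algorithm 1 either stops at $x^*$ or converges to $x^*$ R-linearly.*

*Proof.* By (6) and (13), all stepsizes lie between

$$\underline\alpha=\min\{\alpha_0,\ \lambda\eta L^{-2}(1+\bar\alpha L)^{-p}\}\quad\text{and}\quad\bar\alpha=\max\{\alpha_0,1/\eta\}.$$

Put $a_n=\alpha_n/\alpha_{n-1}$ and $\sigma=1+p$. Choose $\tau\in(0,1)$ so close to $1$ that

$$\zeta_0:=\Big(1-\frac{\eta}{L^2\bar\alpha}\Big)\big(\bar\alpha/\underline\alpha\big)^{1-\tau}<1.$$

*Case 1: $\alpha_{n-1}\le\frac32\mu_n$.* By (6), $\rho_n\le\bar\rho:=(1-\underline\alpha\eta/2)^{1/2}<1$. Since $a_n\le q_n\rho_n^{-\sigma}$, we get $a_n^\tau\rho_n^\sigma\le q_n\bar\rho^{\,\sigma(1-\tau)}$.

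*Case 2: $\frac32\mu_n<\alpha_{n-1}\le2\mu_n$.* Here $\rho_n\le1$ and $a_n\le2/3$, so $a_n^\tau\rho_n^\sigma\le(2/3)^\tau$.

*Case 3: $\alpha_{n-1}>2\mu_n$.* By (7),

$$a_n\rho_n^\sigma=\lambda\mu_n\rho_n/\alpha_{n-1}\le1-\mu_n/\alpha_{n-1}.$$

Since $a_n\ge\underline\alpha/\bar\alpha$, it follows that $a_n^\tau\rho_n^\sigma\le\zeta_0$.

Thus $a_n^\tau\rho_n^\sigma\le\zeta q_n$ for a fixed $\zeta<1$. Multiplying these inequalities gives

$$\prod_{j=1}^n\rho_j^\sigma\le(\alpha_0/\underline\alpha)^\tau\zeta^n\prod_{j=1}^nq_j.$$

As $(q_1\cdots q_n)^{1/n}\to1$, Lemma 2 yields $\limsup_n\|x_n-x^*\|^{1/n}\le\zeta^{1/\sigma}<1$. □

No summability of $q_n-1$ is required. We next show that neither hypothesis can be weakened, and that the obstruction does not depend on the particular formula (13).

By a *stepsize rule* we mean any deterministic procedure that computes $\alpha_n>0$ from $\alpha_0$ and the history $(x_i,f_i)_{i\le n}$. No continuity is assumed. We consider rules such that, on histories produced by operators satisfying (2) and until a solution is reached,

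$$\mu_n\ \ge\ \alpha_n\ \ge\ \begin{cases}\min\{\lambda\mu_n^d,\ q\alpha_{n-1},\ \rho_n^{-\theta}\alpha_{n-1}\},&\rho_n\le1,\\[2pt]\lambda\mu_n^d\rho_n^{-p},&\rho_n>1.\end{cases}\tag{14}$$

Such a rule has to increase the stepsize only when every secant quotient in its window exceeds $\alpha_{n-1}/\lambda$.

**Theorem 5.** *Let $\lambda\in(0,1]$, $q>1$, $p\ge0$, $\theta>1+p$ and an integer $d\ge1$ be given. There are $D$ and $\kappa$, depending only on these parameters, with the following property. For every stepsize rule on $\mathbb R^D$ satisfying (14), every $x_0$ and every $\alpha_0>0$, there is a $C^\infty$ operator $F:\mathbb R^D\to\mathbb R^D$ satisfying (2) with $L/\eta\le\kappa$ such that the iterates (3), with $C=\mathbb R^D$, satisfy*

$$\liminf_{n\to\infty}\|x_n-x^*\|^{1/n}>1.$$

The proof joins infinitely many spirals. Each one starts from a coordinate that the preceding spiral created in its last step. We use two classical devices: prescribing an orbit and extending it by Kirszbraun's theorem, as in Genel and Lindenstrauss [17], and choosing operator values in response to the algorithm, as in Nemirovsky and Yudin [18].

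*Proof.* **Step 1: constants.** Choose $K\ge24$ so large that

$$\beta:=(\theta-1)K-1>p(K+1),\qquad\frac{\lambda Ke^{-5d}}{34d}\ge e^{2\theta d}.\tag{15}$$

The first inequality is possible because $\theta>1+p$. Put

$$\nu=1-\frac{p(K+1)}\beta\in(0,1],\qquad h_*=\min\Big\{K^{-2},\frac{\ln q}{e^3\theta K}\Big\},\qquad\delta=\frac{\nu h_*}{64},$$

and $\varepsilon_0=\frac19\lambda\delta e^{-(10+2\theta)d}$. Let $T$ be sufficiently large in terms of these constants, as required in Step 4. Set

$$\varepsilon=\varepsilon_0e^{-p(K+1)T},\qquad\psi(t)=\min\{h_*,\varepsilon e^{\beta t}\}.$$

Condition (14) and the ratio $L/\eta$ are unchanged by translations and by the scaling $(F,\alpha_n)\mapsto(sF,\alpha_n/s)$. We may therefore assume $\alpha_0=h_*$ and choose $x_0$ freely.

**Step 2: construction.** We first work in a space with orthonormal basis $b_{-1},b_0,b_1,\dots$, and allow any stepsizes that satisfy (14) for the data generated. Let $x_0=b_{-1}$. The indices are divided into consecutive *rounds*, the first of which starts at $0$.

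Suppose a round starts at $N$, with $x_N\in\operatorname{span}\{b_j:j\le N-1\}$ and *size* $S=\langle x_N,b_{N-1}\rangle>0$. Start a spiral (9), indexed from $N$, with

$$\xi_N=b_{N-1},\qquad u_N=b_N,\qquad R_N=c_N=S,$$

and put $x_n=x_N-z_N+z_n$. At index $n$, supply the value $f_n$, receive $\alpha_n$, and set $h_n=\alpha_n\omega_n$. By (10), $x_{n+1}=x_n-\alpha_nf_n$.

Write $t_n=h_N+\dots+h_{n-1}$. The next round starts at the first $N'$ with $t_{N'}\ge T$. The point $x_{N'}$ comes from the old spiral, and the value $f_{N'}$ from the new one. Below, $R_n,c_n,\omega_n,t_n$ refer to the round containing $n$. The new size is

$$S'=h_{N'-1}R_{N'-1}\sqrt{1-(1-3h_{N'-2})^2}.\tag{16}$$

We shall prove by induction that

$$\psi(t_n)\le h_n\le2/K.\tag{17}$$

In particular, the construction can always be continued.

**Step 3: pairs from different rounds.** Suppose (17) holds for all indices below $j$, and let $i$ belong to an earlier round than $j$. We claim that

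$$M_{ij}\ge\delta c_jR_j.\tag{18}$$

Let the round of $j$ start at $N$. The vector $f_j$ has only coordinates of index at least $N-1$, whereas $x_i$ and $x_j-z_j$ have only coordinates of index at most $N-2$. By (10),

$$\langle f_j,x_j-x_i\rangle=\delta c_jR_j.\tag{19}$$

It remains to show $\langle f_i,x_i-x_j\rangle\ge0$. Let $N'$ be the start of the round following that of $i$. Coordinates of index at most $N'-2$ do not change after $x_{N'}$. If $i\le N'-2$, then $f_i$ has only such coordinates, and Lemma 3(i) gives

$$\langle f_i,x_i-x_j\rangle=\langle f_i,x_i-x_{N'}\rangle\ge0.$$

If $i=N'-1$, put $s=x_{N'}-x_i=-\alpha_if_i$. Its last nonzero coordinate is $\langle s,b_i\rangle=S'$, so

$$\langle s,x_j-x_i\rangle=\|s\|^2-S'^2+S'\langle b_i,x_j\rangle.$$

Here $b_i=\xi_{N'}$. By Lemma 3(i), this coordinate stays nonnegative along the spiral starting at $N'$, and it is constant afterwards. This proves (18).

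**Step 4: growth in a completed round.** Suppose (17) holds in the round $N\le n<N'$. Since

$$\varepsilon e^{\beta(1-\nu/2)T}=\varepsilon_0e^{\beta\nu T/2},$$

for large $T$ we have $h_n\ge h_*$ whenever $t_n\ge(1-\nu/2)T$.

For large $T$, the round has more than $d+1$ indices, and the last $d+1$ of them satisfy $T-2(d+1)/K\le t_n<T$. Using (11) and $\omega_N=1$, we may therefore assume that

$$h_n\ge h_*,\qquad e^{-(K+1)T}\le\omega_n\le\delta h_*^4\qquad(N'-d-1\le n<N').\tag{20}$$

We always have $\ln r_n\ge-2\delta h_n$. If $h_n\ge h_*$, then $r_n^2\ge1+h_nh_*/2$, and so $\ln r_n\ge h_nh_*/8$. Consequently,

$$\ln\frac{R_{N'-1}}S\ge\frac{h_*}8\Big(\frac{\nu T}2-1\Big)-2\delta T\ge\frac{\nu h_*T}{32}-1.$$

Together with (16) and (20), this gives, for large $T$,

$$h_*^2R_{N'-1}\le S'\le R_{N'-1},\qquad S'\ge2S.\tag{21}$$

**Step 5: proof of (17).** At $n=0$ we have $h_0=h_*$. Consider next a round of size $S$ starting at $N>0$. Applying (20) and (21) to the preceding round gives

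$$c_{N-1}R_{N-1}\le\delta S^2,\qquad c_{N-1}\le\delta S,\qquad1<\rho_N=\frac S{c_{N-1}}\le e^{(K+1)T}.\tag{22}$$

By (19) and (22),

$$M_{N-1,N}=\delta S^2+(1+\delta^2)h_{N-1}c_{N-1}R_{N-1}\le2\delta S^2,\qquad\|f_N-f_{N-1}\|\ge S/2.$$

Hence $h_N=\alpha_N\le\mu_N\le8\delta\le2/K$. At all later indices of a round, the upper bound in (17) follows from $\alpha_n\le\mu_n$ and Lemma 3(iv).

For the lower bound, let $n$ belong to the round starting at $N$, and assume (17) for smaller indices. Consider a pair $\max(0,n-d)\le i<j\le n$.

First suppose $i<N$, so that $n<N+d$. If also $j<N$, then Lemma 3(iii), (15) and (20) give $\mu_{ij}\ge h_*\ge\delta$. If $j\ge N$, then $M_{ij}\ge\delta e^{-3d}S^2$ by (18). Moreover $c_i\le e^{2d}c_{N-1}\le e^{2d}S$ and $c_j\le S$, so $\|f_j-f_i\|\le3e^{2d}S$. In both cases $\mu_{ij}\ge\delta e^{-7d}/9$. Since $\omega_n\ge e^{-3d}$ and $\beta t_n\le2\theta d$,

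$$\lambda\omega_n\mu_{ij}\ge\varepsilon_0e^{2\theta d}\ge\psi(t_n).\tag{23}$$

When $n=N$, all pairs are of this kind. Then (14), (22) and (23) give $h_N\ge\varepsilon_0e^{-p(K+1)T}\ge\psi(0)$.

Now let $n>N$. For pairs with $i\ge N$, Lemma 3(iii), (11) and (15) give

$$\lambda\omega_n\mu_{ij}\ge e^{2\theta d}\min\{h_i,K^{-2}\}\ge e^{2\theta d}\psi(t_i)\ge\psi(t_n),$$

because $\beta(t_n-t_i)\le2\theta d$. With (23), this shows $\lambda\omega_n\mu_n^d\ge\psi(t_n)$. Write $h=h_{n-1}$. Since $\rho_n=e^{-Kh}<1$, (11) and (14) imply

$$h_n\ge\min\Big\{\psi(t_n),\ he^{-(K+1)h}\min\{q,e^{\theta Kh}\}\Big\}.$$

If $e^{\theta Kh}\le q$, the second entry is $he^{\beta h}\ge\psi(t_{n-1})e^{\beta h}\ge\psi(t_n)$. Otherwise $h>\ln q/(\theta K)$, and that entry is at least $e^{-3}h\ge h_*$. This completes the induction.

**Step 6: uniform bounds and reduction to finite dimension.** Let $S_k$ be the size of round $k$, so that $S_0=1$ and $S_{k+1}\ge2S_k$. By (17), $h_n\ge\varepsilon$. Each round therefore has at most $W=\lceil T/\varepsilon\rceil$ indices. In round $k$,

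$$e^{-T}S_k\le R_n\le e^TS_k,\qquad e^{-KT}S_k\le c_n\le S_k.$$

By Lemma 3(ii), (18) and summation of a geometric series, there are $\gamma_0,\gamma_1>0$ such that, for $j$ in round $k$ and all $i<j$,

$$M_{ij}\ge\gamma_0S_k^2,\qquad\sum_{n<j}\|x_{n+1}-x_n\|+2\max_{n\le j}\|f_n\|\le\gamma_1S_k.\tag{24}$$

These constants do not depend on the stepsizes chosen.

Take an integer $l\ge1$ with $4\gamma_1^22^{-l}\le\gamma_0$, and let $D=(l+1)W+1$. Map the data linearly into $\mathbb R^D$ by sending $b_n$ to the standard basis vector with index $n\bmod D$. This map is an isometry on the span of the basis vectors used in any $l+1$ consecutive rounds. It therefore preserves all quantities in (14) and the second bound in (24). It also preserves $M_{ij}$ when the rounds of $i$ and $j$ differ by at most $l$.

For any other pair, with $j$ in round $k$, let $i'$ be the first index of round $k-l$. In $\mathbb R^D$,

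$$|M_{ij}-M_{i'j}|=\big|\langle f_j-f_i,x_{i'}-x_i\rangle+\langle f_{i'}-f_i,x_j-x_{i'}\rangle\big|\le2\gamma_1^2S_kS_{k-l}\le\tfrac12\gamma_0S_k^2.$$

Hence, with $\eta_0=\gamma_0/(4\gamma_1^2)$, all pairs in $\mathbb R^D$ satisfy

$$M_{ij}\ge\tfrac12\gamma_0S_k^2\ge\eta_0\big(\|x_j-x_i\|^2+\|f_j-f_i\|^2\big).\tag{25}$$

**Step 7: the operator.** By (25), the mapping $x_n\mapsto x_n-2\eta_0f_n$ is $\sqrt{1-4\eta_0^2}$-Lipschitzian. Let $G$ be an extension given by Lemma 1. Then $F=(I-G)/(2\eta_0)$ is $\eta_0^{-1}$-Lipschitzian and $\eta_0$-strongly monotone, and $Fx_n=f_n$.

The same argument applies to each finite history in $\mathbb R^D$, before its next stepsize is chosen. Thus each such history comes from an operator satisfying (2), and the given rule returns a stepsize satisfying (14). We use that stepsize in Step 2. The resulting sequence is then the orbit of the rule for $F$.

To make $F$ smooth, note that (24) and (25) give $\|x_i-x_j\|\ge\gamma_0/(2\gamma_1)$ for $i\ne j$. Convolution with a mollifier of radius $s$ preserves (2) and changes $F$ by at most $s/\eta_0$. Restore the values $f_n$ by adding multiples of disjointly supported translates of one smooth bump function, centered at the points $x_n$. The correction has Lipschitz constant $O(s)$, which is at most $\eta_0/2$ for small $s$. So we may take $\kappa=4/\eta_0^2$.

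Finally, $Fx^*=0$, and therefore $L\|x_n-x^*\|\ge\|f_n\|\ge e^{-KT}2^{\lfloor n/W\rfloor}$. □

**Corollary 6.** *For fixed parameters, the following statements are equivalent.*

(i) *Algorithm 1 stops or converges R-linearly for every problem satisfying (2) and all starting data.*

(ii) *Its iterates are bounded for every smooth finite-dimensional problem satisfying (2) with $C=H$, and all starting data.*

(iii) *$q_n\to1$ and $\theta\le1+p$.*

*Proof.* Theorem 4 shows that (iii) implies (i), and (i) clearly implies (ii). If $\theta>1+p$, then (13) satisfies (14) with $d=1$ and any $q>1$. If $q:=\lim q_n>1$, then it satisfies (14) with this $q$ and the exponent $2+p$ in place of $\theta$. In both cases Theorem 5 contradicts (ii). □

The threshold in (iii) does not depend on $\lambda$. Theorem 5 also covers the two rules discussed in the Introduction. The rule $\alpha_n=\lambda_n\mu_n$ satisfies (14) whenever the factors $\lambda_n\in(0,1]$ stay above a fixed positive number, even if they are chosen adaptively.

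The same is true of (5) with $\lambda\mu_n$ in place of $1/(2L_n)$ and $\alpha_{-1}=\alpha_0$. Take $d=2$, $q=\sqrt2$ and $p=0$. If $\alpha_{n-1}\ge\alpha_{n-2}$, the permitted growth factor is at least $\sqrt2$. Otherwise $\alpha_{n-1}=\lambda\mu_{n-1}$, and so $\alpha_n\ge\lambda\min\{\mu_{n-1},\mu_n\}$. When $\rho_n>1$, the rule gives $\alpha_n=\lambda\mu_n$.

Under (2), the divergence in Theorem 5 can be avoided by rejecting steps. Indeed, if $\alpha_{n-1}\le\mu_n$ for all $n$ and the stepsizes are bounded away from zero, then (6) and (8) give linear convergence. Our last result shows that this test no longer ensures convergence when $F$ is only $\sigma$-*cocoercive* for some $\sigma>0$, that is, when

$$\langle Fx-Fy,x-y\rangle\ge\sigma\|Fx-Fy\|^2,\quad\forall x,y\in H.$$

For such operators, any constant stepsize below $2\sigma$ gives weak convergence if a solution exists. A secant test of this type is used for residual bounds in the anchored method of [19].

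**Theorem 7.** *Let $\lambda\in(0,1]$ and $d\ge1$. There are a $\frac14$-cocoercive operator $F$ on $L^2(\mathbb R)$ with $F0=0$ and an orbit $x_{n+1}=x_n-Fx_n$ such that*

$$\lambda\mu_n^d\ge1\quad(n\ge1),\qquad\|x_n\|\to\infty.$$

*In particular, the rule $\alpha_n=\min\{\alpha_{n-1},\lambda\mu_n^d\}$ with $\alpha_0=1$ diverges. So does backtracking that tries the stepsize $1$ first and accepts $\alpha_n$ when $\alpha_n\le\lambda\mu_{n+1}^d$.*

*Proof.* Let $g(b)\in L^2(\mathbb R)$ be the function $y\mapsto(2/\pi)^{1/4}e^{-(y-b)^2}$. Then

$$\langle g(b),g(b')\rangle=k(b-b'),\qquad k(\Delta)=e^{-\Delta^2/2},\qquad\|g'\|^2=1,\qquad\|g''\|^2=3.$$

Put $a=\sqrt{\lambda/12}$. For $\gamma\in(0,1/4]$, to be chosen, define

$$X(t)=t^\gamma g(2a\sqrt t),\qquad Y(t)=t^{-1/2}X(t),\qquad x_n=X(n),\qquad f_n=x_n-x_{n+1}.$$

We use only sufficiently large $n$ and renumber at the end. All implied constants below depend on $a$ but not on $\gamma$. Differentiation gives

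$$\begin{aligned}X'(t)&=t^{\gamma-1/2}\big(ag'(2a\sqrt t)+O(t^{-1/2})\big),\\ X''(t)&=t^{\gamma-1}\big(a^2g''(2a\sqrt t)+O(t^{-1/2})\big).\end{aligned}\tag{26}$$

For $m>n$, put $B_{nm}=n^{\gamma-1/2}\min\{1,(m-n)/\sqrt n\}$. We claim that there are constants $C_1,C_2$ with

$$\|Y(m+\tau)-Y(n+\tau)\|\le C_1B_{nm}\le C_2\|f_m-f_n\|,\qquad0\le\tau\le1.\tag{27}$$

The first inequality follows from $\|Y(t)\|=t^{\gamma-1/2}$ and $\|Y'(t)\|=O(t^{\gamma-1})$. For the second we distinguish two cases.

If $m-n\le\sqrt n/(4a)$, then $2a(\sqrt t-\sqrt n)\le1/2$ for $t\in[n,m+1]$. We have $k''\le-1/2$ on $[0,1/2]$, and

$$f_m-f_n=-\int_0^1\int_{n+\tau}^{m+\tau}X''(t)\,dt\,d\tau.$$

Hence (26) gives $\langle f_m-f_n,g(2a\sqrt n)\rangle\ge\frac14a^2(m-n)n^{\gamma-1}$.

Otherwise $\Delta=2a(\sqrt m-\sqrt n)\ge1/5$, and $-k''(\Delta)=(1-\Delta^2)k(\Delta)\le24/25$. Then (26) gives $\langle f_m-f_n,g'(2a\sqrt n)\rangle\ge an^{\gamma-1/2}/50$. This proves (27).

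Now let $E(s,t)=\|X(t)-X(s)\|^2$ and $\Delta=2a(\sqrt t-\sqrt s)$. Since $(\partial_s+\partial_t)\Delta=-\Delta/(2\sqrt{st})$,

$$\begin{aligned}(\partial_s+\partial_t)E&=2\gamma\Big(s^{2\gamma-1}+t^{2\gamma-1}-(st)^\gamma\big(s^{-1}+t^{-1}\big)k(\Delta)\Big)-(st)^{\gamma-1/2}\Delta^2k(\Delta)\\&\le2\gamma\|Y(t)-Y(s)\|^2-(st)^{\gamma-1/2}\Delta^2k(\Delta).\end{aligned}$$

Fix $\gamma\le\min\{a^2/8,\ 1/(4C_2^2)\}$ and integrate along $(s,t)=(n+\tau,m+\tau)$. Using (27) and the identity

$$2M_{nm}=E(n,m)-E(n+1,m+1)+\|f_m-f_n\|^2,$$

we obtain

$$M_{nm}\ge\frac14\|f_m-f_n\|^2+\frac12\int_0^1(st)^{\gamma-1/2}\Delta^2k(\Delta)\,d\tau.\tag{28}$$

Also, $\|x_{n+1}\|^2-\|x_n\|^2\le2\gamma n^{2\gamma-1}\le\frac12\|f_n\|^2$, which means $\langle f_n,x_n\rangle\ge\frac14\|f_n\|^2$. The mapping given by $0\mapsto0$ and $x_n\mapsto x_n-\frac12f_n$ is therefore nonexpansive. If $G$ is its extension from Lemma 1, then $F=2(I-G)$ is $\frac14$-cocoercive, $F0=0$ and $Fx_n=f_n$.

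For $j=m-n\le d$ and $n\to\infty$, the integral in (28) is $(1+o(1))a^2j^2n^{2\gamma-2}$. By (26), $\|f_m-f_n\|^2=(3+o(1))a^4j^2n^{2\gamma-2}$. Thus, for large $n$,

$$\mu_{nm}\ge\frac{1+o(1)}{6a^2}\ge\frac1\lambda,$$

while $\|x_n\|=n^\gamma\to\infty$. □
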